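\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mm}{\mathcal{M}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nil}{\mathrm{null}}
\newcommand{\true}{\mathbf{T}}
\newcommand{\false}{\mathbf{F}}
\newcommand{\Addr}{\mathit{Addresses}}
\newcommand{\Aux}{\mathit{Aux}}
\newcommand{\Alloc}{\mathit{Alloc}}
\newcommand{\Pool}{\mathit{MemPool}}
\newcommand{\PT}{\mathit{PossibleTargets}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\ls}{\mathrm{ls}}
\newcommand{\shp}{\mathit{shp}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\linit}{\ell_{\mathit{init}}}
\newcommand{\VC}{\mathit{VC}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\abo}{\mathit{abo}}
\newcommand{\rem}{\tau^{\mathit{rem}}}
\newcommand{\Rext}{R^{\mathit{ext}}}
\newcommand{\skp}{\mathit{skip}}
\newcommand{\assume}{\mathit{assume}}
\newcommand{\new}{\mathit{new}}
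\newcommand{\dispose}{\mathit{dispose}}
\newcommand{\havoc}{\mathit{havoc}}
\newcommand{\dia}[1]{\langle #1\rangle}
\begin{document}

\title{Shape and Content Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Soundness and Completeness Proof for the Corrected
Verification Conditions}
\institute{}
\maketitle

\begin{abstract}
Separation logic describes the shape of a heap, and description logic
describes the data stored in it. Calvanese, Kotek, \v{S}imkus, Veith and
Zuleger combined the two in verification conditions for pointer programs.
Their main theorem says that, given an inductive shape annotation and a
content annotation which is true initially, the conditions hold exactly when
the content annotation is inductive relative to the shapes. We give a short,
self-contained proof. The idea is to quantify the auxiliary symbols of a
condition instead of following their values along a run. One induction with
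three cases then replaces the instrumented program, the second operational
semantics and the two propagation lemmas of the original argument. Soundness
and completeness come from the same equivalence. The printed conditions
disagree with the program semantics on allocation, aborting and disposal, and
we show by examples that they need correction. We prove the theorem for the
corrected conditions, whose auxiliary symbols may refer to cells not yet
allocated, and for all programs and annotations of the original framework.
\end{abstract}

\section{Introduction}\label{se:intro}

A program with dynamic data structures has to maintain two kinds of
invariants. \emph{Shape} invariants say, for instance, that the heap consists
of two disjoint lists. \emph{Content} invariants say that every record in the
first list refers to a suitable record in the second. Separation logic (SL)
is designed for the former and description logic (DL) for the latter.

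Calvanese et al.~\cite{CKSVZ} proposed to verify DL annotations on top of SL
annotations that are already established. They attach a verification
condition to each edge of the control flow graph. The condition is obtained
by propagating a possible violation of the content annotation backwards along
the code on that edge. Their main result \cite[Theorem~1]{CKSVZ} is that these
conditions are sound and complete for inductiveness.

Backwards propagation introduces auxiliary symbols, which we call
\emph{parameters}. They stand for the cells that the code reads or allocates
and for the final values of some relations. The proof in \cite{CKSVZ} matches
a given run with a given valuation of the parameters. To do so, it introduces
a second semantics indexed by valuations and relates it to the first. It
rewrites the program so that it cannot abort. It proves a propagation lemma
that carries the final relations back through the intermediate structures,
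and derives a second lemma for programs that may abort. The two directions of
the theorem are then argued separately.

The theorem, however, depends only on whether \emph{some} valuation exists. We
therefore prove a different statement by induction:
\begin{quote}
Some run of $S$ ends in a model of $\varphi$ if and only if some values of the
parameters satisfy the backwards propagation of $\varphi$.
\end{quote}
This statement composes, because programs do not touch parameters. It needs
no clause for aborts, because an aborting run ends in no model. The final
relations need no separate treatment either, because choosing them is one
more command.

The theorem cannot be proved exactly as printed. Three clauses of the
propagation in \cite{CKSVZ} disagree with the semantics of the language, and
each yields a counterexample with a single edge. We correct these clauses and
place no restriction on programs or annotations. As in the original soundness
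proof, parameters may refer to cells which are still to be allocated.

\medskip
\noindent\textbf{Overview and Contributions:}
\begin{itemize}
\item Section~\ref{se:logics} recalls the memory model and the logics.
\item Section~\ref{se:content} states soundness and completeness of the
  corrected conditions (Theorem~\ref{th:main}) and the propagation lemma
  (Lemma~\ref{lem:back}). Our main contribution is their proof, which is
  given in full in Appendices~\ref{app:back} and~\ref{app:main} and uses no
  lemma of \cite{CKSVZ}.
\item Appendix~\ref{app:printed} lists the differences from the printed
  definitions and gives the counterexamples.
\item Appendix~\ref{app:supp} proves two supplements which
  Theorem~\ref{th:main} does not need. One weakens the hypothesis on shapes.
  The other reduces the corrected conditions to the satisfiability problem
  used in \cite{CKSVZ}. We do not revisit the decidability of that problem.
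\end{itemize}

\subsection{Running Example: Pushing a Cell onto a List}\label{se:example}

Let $h$ be the head of a list. The program
\[ S_{\mathit{push}}\;=\;\; p:=\new;\;\; p.\nxt:=h;\;\; h:=p \]
adds a cell at the front. We want to verify that afterwards the head does not
point to itself. The reason is that a freshly allocated cell differs from the
old value of $h$. Section~\ref{se:back} shows how this reason appears in the
verification condition.

\section{Logics for Invariant Specification}\label{se:logics}

The notions in this section are from \cite{CKSVZ}.

\subsection{Memory Structures}

Fix a finite vocabulary $\tau$ of constants and unary and binary relation
symbols. It consists of
\begin{itemize}
\item the constants $\nil,\true,\false$ and the program \emph{variables},
  which are also constants;
\item binary symbols called \emph{fields}, among them $\nxt$;
\item the unary symbols $\Aux$, $\Addr$, $\Alloc$, $\PT$, $\Pool$;
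\item a set $\rem$ of \emph{remaining} relation symbols, for use in
  annotations;
\item \emph{ghost} copies of these symbols, which programs never change.
\end{itemize}
A \emph{memory structure} is a $\tau$-structure $\mm$ with the following
properties. We call $\Pool$ the \emph{pool}.
\begin{enumerate}
\item[(M1)] $\Aux=\{\nil,\true,\false\}$ has three elements. Its complement
  is $\Addr$, which is partitioned into the finite sets $\Alloc$ and $\PT$
  and the infinite set $\Pool$.
\item[(M2)] Each field is a function on $\Addr$. Its values lie outside the
  pool, and it maps the pool into $\{\nil,\false\}$.
\item[(M3)] No constant denotes a pool cell. No pool cell occurs in a
  remaining or ghost relation, except in the ghost copies of $\Addr$, $\Pool$
  and the fields.
\end{enumerate}

\subsection{The Description Logic $\LL$}

Concepts $C$ and roles $r$ are built from unary symbols $A$, constants $o$ and
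binary symbols $R$:
\begin{align*}
C&::=A\mid o\mid \neg C\mid C\sqcap C\mid C\sqcup C\mid \exists r.C\\
r&::=R\mid r^-\mid r\cap r\mid r\cup r\mid r\setminus r\mid C\times C
\end{align*}
Concepts denote sets and roles denote binary relations. A constant denotes a
singleton, $r^-$ is the converse of $r$, and $\exists r.C$ is the set of
elements with an $r$-successor in $C$. The other constructors are the usual
set operations. An \emph{$\LL$-formula} is a Boolean combination of inclusions
$C\sqsubseteq C'$ and $r\sqsubseteq r'$ and of assertions $\mathit{func}(r)$,
which say that $r$ is a partial function. We write $\top$ and $\bot$ for the
full and the empty concept, and $\equiv$ for inclusion in both directions.

A \emph{substitution} $\sigma$ simultaneously replaces constants by constants,
unary symbols by concepts and binary symbols by roles. For a structure $\nn$,
let $\sigma(\nn)$ interpret each symbol $s$ by the value of $s\sigma$ in
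$\nn$. Then
\begin{equation}\label{eq:subst}
\nn\models\varphi\sigma\quad\text{iff}\quad\sigma(\nn)\models\varphi .
\end{equation}
Indeed, the values on the two sides agree for symbols by definition, and the
value of a compound expression is determined by the values of its parts.

\subsection{Shape Formulae and the Embedding in $CT^2$}

$C^2$ is first order logic with two variables and counting quantifiers.
Writing out the semantics above, with the two variables used alternately,
turns an $\LL$-formula $\varphi$ into a $C^2$-sentence $\tr(\varphi)$ with the
same models; this is the standard translation \cite{Borgida}. The logic $CT^2$
\cite{CW13} adds an outermost existential quantifier over a forest.

Below, $v,v',v_j$ stand for variables or $\nil$. A \emph{shape formula} $\psi$
\cite{BCO} consists of a conjunction $\Pi$ of equalities and inequalities
between such symbols and a spatial part $\delta_1*\cdots*\delta_n$, written
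$\mathrm{emp}$ if $n=0$. Each $\delta_i$ is a cell
$x\mapsto[f_1:v_1,\dots,f_k:v_k]$ or a list segment $\ls(v,v')$. A concept
$P_i\in\rem$ names the part of the heap described by $\delta_i$.

The $\LL$-formula $\alpha(\psi)$ states $\Pi$, states that $\Alloc$ is the
disjoint union of $P_1,\dots,P_n$, and has one more conjunct for each $i$. For
a cell this is $P_i\equiv x\land\bigwedge_j (x\times v_j\sqsubseteq f_j)$. For
a list segment it is
\[
(P_i\equiv\bot\land v\equiv v')\;\lor\;
(v\sqsubseteq P_i\;\land\; v'\sqsubseteq\neg P_i\sqcap\exists\nxt^-.P_i
\;\land\; P_i\sqsubseteq v\sqcup\exists\nxt^-.P_i).
\]
The $CT^2$-formula $\beta(\psi)$ adds connectivity. It is the conjunction of
$\tr(\alpha(\psi))$ with the statement that there is a forest $F_1$ such that,
for each $\delta_i=\ls(v,v')$, the relations $F_1$ and $\nxt$ agree on $P_i$
and every cell of $P_i$ other than $v$ has an $F_1$-predecessor in $P_i$. For
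Theorem~\ref{th:main} it matters only that $\beta(\psi)$ implies
$\alpha(\psi)$.

\section{Content Analysis}\label{se:content}

\subsection{Syntax and Semantics of Programs}\label{se:programs}

\subsubsection{Loopless Programs.}
Expressions $t$, tests $b$ and loopless programs $S$ are given by
\begin{align*}
t&::=x\mid\nil\mid x.f\\
b&::=(t=t)\mid{\sim}b\mid(b\ \mathit{and}\ b)\mid(b\ \mathit{or}\ b)
     \mid\true\mid\false\\
S&::=\skp\mid\assume(b)\mid x:=t\mid x.f:=t\mid x:=\new\mid\dispose(x)\\
 &\phantom{{}::={}} \mid S;S\mid
     \mathit{if}\ b\ \mathit{then}\ S\ \mathit{else}\ S\ \mathit{fi}
\end{align*}
An omitted \emph{else} branch is $\skp$. Each atomic command or test $c$ has a
set of \emph{checked} variables, which includes those that it dereferences or
disposes. It aborts unless
\[ \ok(c)=\textstyle\bigwedge_{x\text{ checked by }c}\,(x\sqsubseteq\Alloc) \]
is true. In \cite{CKSVZ} every variable that is evaluated is checked, although
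the example there compares a variable with $\nil$. Our proofs work for any
choice of the checked variables.

We write $\mm\to_S\mm'$ if some run of $S$ from $\mm$ ends in $\mm'$ without
aborting. The command $\assume(b)$ aborts if $b$ is false, and otherwise acts
like $\skp$. An assignment overwrites one variable, or one field of one cell.
The command $x:=\new$ moves an arbitrary pool cell to $\Alloc$ and stores it
in $x$. The command $\dispose(x)$ moves the cell $x$ from $\Alloc$ to $\PT$.
Nothing else changes. Each $\mm'$ is again a memory structure, because the
pool never grows, pool cells are never written to, and no stored value is in
the resulting pool.

Sequencing is composition of relations. A conditional has the same relation as
\[ (\assume(b);S_1)+(\assume({\sim}b);S_2), \]
where $+$ denotes union and both $\assume$ commands check the variables of
the test. From now on we regard programs as built from atomic commands by $;$
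and $+$.

The transition relation $\leadsto$ of \cite{CKSVZ} also lets the remaining
relations take arbitrary values in the final structure. We express this by an
additional atomic command: $\mm\to_{\havoc}\mm'$ if $\mm'$ is a memory
structure that agrees with $\mm$ outside $\rem$. Thus
\[
\dia{S,\mm}\leadsto\mm'\quad\text{iff}\quad\mm\to_{S;\havoc}\mm' .
\]

\subsubsection{Programs with Loops.}
A \emph{program} $G$ is a directed graph $(V,E)$ with an initial location
$\linit$ that has no incoming edge. Each edge $e$ carries a loopless program
$\lambda(e)$. Each location $\ell$ carries a shape formula $\shp(\ell)$ and an
$\LL$-formula $\cnt(\ell)$ over $\tau$, which may mention the $P_i$. Given a
set $\Init$ of memory structures, $\mathit{Reach}(\ell)$ consists of the
structures obtained from members of $\Init$ by $\leadsto$-steps along a path
from $\linit$ to $\ell$.

\subsection{Content Verification}

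Put $g(\ell)=\beta(\shp(\ell))\land\tr(\cnt(\ell))$. Section~\ref{se:back}
defines the backwards propagation $\Theta_S$. Its results are $\LL$-formulae
over $\tau$ and some parameters outside $\tau$. A \emph{state} is a pair
$(\mm,d)$ of a memory structure and an arbitrary interpretation $d$ of the
parameters in its universe.

\begin{definition}[Verification conditions]
For an edge $e=(\ell_0,\ell)$, let
\[
\VC(e)=\neg\Big[\,g(\ell_0)\land
\tr\big(\Theta_{\lambda(e)}(\alpha(\shp(\ell))\land\neg\cnt(\ell))\big)\Big].
\]
We say that $\VC(e)$ \emph{holds} if it is true in every state.
\end{definition}

\begin{definition}[Inductive annotations]\label{def:ind}
A map $a$ from locations to formulae is \emph{inductive for $\Init$} if
(i) all members of $\Init$ satisfy $a(\linit)$, and (ii) for every edge
$e=(\ell_0,\ell)$, if $\mm_0\models a(\ell_0)$ and
$\dia{\lambda(e),\mm_0}\leadsto\mm$, then $\mm\models a(\ell)$. We call $\shp$
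inductive if $\ell\mapsto\beta(\shp(\ell))$ is inductive. We call $\cnt$
inductive \emph{relative to} $\shp$ if, in addition, $g$ is inductive.
\end{definition}

The next two statements are Theorems~1 and~2 of \cite{CKSVZ}, with $\Theta$
corrected. They are proved in Appendix~\ref{app:main}.

\begin{theorem}[Soundness and Completeness]\label{th:main}
Suppose that $\shp$ is inductive for $\Init$ and that all members of $\Init$
satisfy $\cnt(\linit)$. Then $\VC(e)$ holds for every $e\in E$ if and only if
$\cnt$ is inductive for $\Init$ relative to $\shp$.
\end{theorem}

\begin{theorem}[Reachable Structures]\label{th:reach}
Under the same hypotheses, if every $\VC(e)$ holds, then all members of
$\mathit{Reach}(\ell)$ satisfy $\cnt(\ell)$, for every $\ell\in V$.
\end{theorem}

Read literally, the hypothesis on $\shp$ asks for more than a shape analysis
provides. The relation $\leadsto$ leaves the $P_i$ arbitrary, while a shape
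analysis shows only that \emph{suitable} parts $P_i$ exist.
Appendix~\ref{app:supp} shows that the same conditions are exact under this
weaker hypothesis too.

\begin{theorem}[Shapes up to the Naming of Parts]\label{th:parts}
Let $e=(\ell_0,\ell)$ be an edge. Suppose that whenever
$\mm_0\models\beta(\shp(\ell_0))$ and $\dia{\lambda(e),\mm_0}\leadsto\mm$,
some reinterpretation of the $P_i$ makes $\mm$ a model of $\beta(\shp(\ell))$.
Then $\VC(e)$ holds if and only if $\mm_0\models g(\ell_0)$,
$\dia{\lambda(e),\mm_0}\leadsto\mm$ and $\mm\models\beta(\shp(\ell))$ together
imply $\mm\models\cnt(\ell)$.
\end{theorem}

\subsection{Backwards Propagation and the Running Example}\label{se:back}

Every atomic command $c$ chooses values for some parameters $Z_c$, tests a
guard $\gamma_c$ and applies a substitution $\sigma_c$. These are listed in
Table~\ref{tab:commands}. There $[v]=v$ for a variable or $\nil$, and
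$[z.f]=\exists f^-.z$. The formula $\varepsilon_b$ is the test $b$ with each
equation $t=t'$ replaced by $[t]\equiv[t']$ and the Boolean operations read in
$\LL$. The formula $\mathit{avoid}(R)$ is $R\sqsubseteq\neg\Pool$ for unary
$R$, and $R\sqsubseteq\neg\Pool\times\neg\Pool$ for binary $R$.

\begin{table}[t]
\caption{The atomic commands. An empty entry means no parameters, a true guard
or no replacement. In the last row $R$ ranges over $\rem$.}
\label{tab:commands}
\centering
$\begin{array}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
c & Z_c & \gamma_c & \sigma_c\\
\hline
\skp & & & \\
\assume(b) & & \varepsilon_b & \\
x:=v & & & x\mapsto v\\
x:=z.f & o & o\equiv[z.f] & x\mapsto o\\
x.f:=t & & & f\mapsto(f\setminus(x\times\top))\cup(x\times[t])\\
x:=\new & o & o\sqsubseteq\Pool & x\mapsto o,\ \ \Alloc\mapsto\Alloc\sqcup o,\\
 & & & \Pool\mapsto\Pool\sqcap\neg o\\
\dispose(x) & & & \Alloc\mapsto\Alloc\sqcap\neg x,\\
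 & & & \PT\mapsto\PT\sqcup x\\
\havoc & \Rext & \bigwedge_R\mathit{avoid}(\Rext) & R\mapsto\Rext\\
\hline
\end{array}$
\end{table}

Each occurrence of a command has its own parameters, and $Z_S$ is the set of
all parameters of commands in $S$. Define
\begin{align*}
\Psi_c(\varphi)&=\ok(c)\land\gamma_c\land\varphi\sigma_c, &
\Psi_{S_1;S_2}(\varphi)&=\Psi_{S_1}(\Psi_{S_2}(\varphi)),\\
\Psi_{S_1+S_2}(\varphi)&=\Psi_{S_1}(\varphi)\lor\Psi_{S_2}(\varphi), &
\Theta_S(\varphi)&=\Psi_{S;\havoc}(\varphi).
\end{align*}

We identify a formula with the set of states that satisfy it. For a set $X$ of
states and a set $Z$ of parameters, let
\begin{align*}
\dia{S}X&=\{(\mm,d): (\mm',d)\in X\text{ for some $\mm'$ with }\mm\to_S\mm'\},\\
\exists Z\,X&=\{(\mm,d): (\mm,d')\in X\text{ for some $d'$ equal to $d$
outside }Z\}.
\end{align*}

\begin{lemma}[Backwards Propagation]\label{lem:back}
Let $S$ be a loopless program, possibly containing $\havoc$, and let $\varphi$
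be an $\LL$-formula in which no parameter of $S$ occurs. Then
\[ \dia{S}\varphi=\exists Z_S\,\Psi_S(\varphi). \]
\end{lemma}

In the running example, let only dereferenced variables be checked. The
violation to be excluded is $\varphi=(h\sqsubseteq\exists\nxt.h)$, and
$\Psi_{S_{\mathit{push}}}(\varphi)$ is
\[
o\sqsubseteq\Pool\;\land\;o\sqsubseteq\Alloc\sqcup o\;\land\;
o\sqsubseteq\exists\big((\nxt\setminus(o\times\top))\cup(o\times h)\big).o\,.
\]
This is equivalent to $o\sqsubseteq\Pool\land o\equiv h$, which is false in
every state by (M3). By Lemma~\ref{lem:back}, no run ends in a violation.

\section{Related Work}

\noindent\textbf{Shape and Content.}
The framework, the form of the verification conditions, the main theorem and,
up to our corrections, the substitutions in Table~\ref{tab:commands} are due
to Calvanese et al.~\cite{CKSVZ}. We know of no other proof of their theorem.
Kotek et al.~\cite{KSVZ} quote the propagation result when applying a DL with
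reachability. Charatonik and Witkowski \cite{CW16} use two-variable logic for
bounded model checking of straight-line pointer programs.

\smallskip
\noindent\textbf{Description Logics and Updates.}
The closest argument is the regression theorem of Ahmetaj et
al.~\cite[Theorem~2]{ACOS}, later adapted to SHACL \cite{AKOPS}. It too is a
short induction based on substitution. Its ground actions are total and
deterministic, so it does not deal with allocation, aborts or freely changing
relations, which are what the additional machinery of \cite{CKSVZ} is for.
Brenas et al.~\cite{BES} prove soundness of a calculus based on substitutions
for graph transformations.

\smallskip
\noindent\textbf{Related Ideas.}
Our tools are classical. Assignment as substitution goes back to Hoare
\cite{Hoare}, and predicate transformers to Dijkstra \cite{Dijkstra}. The
operator $\dia{S}$, conditionals as choices between tests, and
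nondeterministic assignment as a quantifier belong to dynamic logic
\cite{HKT}. The pattern of choice, guard and substitution is that of Abrial's
generalised substitutions \cite{Abrial}. Theorem~\ref{th:parts} rests on a
variant of the fact that list segments are precise in the sense of \cite{OYR}.
Our contribution is to show that, in this form, these tools suffice for the
theorem of \cite{CKSVZ}.

\appendix

\section{Backwards Propagation}\label{app:back}

\begin{proof}[of Lemma~\ref{lem:back}]
We show $\dia{S}\varphi=\exists Z_S\,\Psi_S(\varphi)$ by induction on $S$, for
all $\varphi$ without parameters of $S$.

\smallskip
\noindent\emph{Atomic commands.} Fix a state $(\mm,d)$. Call $d'$
\emph{admissible} if it equals $d$ outside $Z_c$ and
$(\mm,d')\models\ok(c)\land\gamma_c$. Table~\ref{tab:commands} restates the
semantics:
\[
\mm\to_c\mm'\quad\text{iff}\quad
\sigma_c(\mm,d')=(\mm',d')\text{ for some admissible }d'.
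\]
If $\ok(c)$ fails, both sides are false. Otherwise every dereferenced variable
denotes an address. By (M2), $[t]$ is then the singleton of the value of $t$,
and so $\varepsilon_b$ has the truth value of $b$. This verifies the rows for
$\skp$, $\assume$ and the three assignments. For $\new$, the guard lets $o$
range over exactly the pool, and $\sigma_c$ allocates $o$ and stores it in
$x$. For $\dispose$, $\sigma_c$ moves the cell as prescribed. For $\havoc$,
the guard is the only requirement that a memory structure places on $\rem$.

Since $\varphi$ does not mention $Z_c$, it follows that
$(\mm,d)\in\dia{c}\varphi$ iff $\sigma_c(\mm,d')\models\varphi$ for some
admissible $d'$. By \eqref{eq:subst}, this says that
$(\mm,d)\in\exists Z_c\,\Psi_c(\varphi)$.

\smallskip
In the other two cases write $Z_i$ and $\Psi_i$ for $Z_{S_i}$ and
$\Psi_{S_i}$. The sets $Z_1$ and $Z_2$ are disjoint, so no member of $Z_1$
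occurs in $\Psi_2(\varphi)$, and no member of $Z_2$ occurs in
$\Psi_1(\varphi)$.

\smallskip
\noindent\emph{Sequencing.} The operators $\dia{S_1}$ and $\exists Z_2$
commute, because they act on different components of a state. Applying the
induction hypothesis to $S_2$ and then to $S_1$ gives
\[
\dia{S_1}\dia{S_2}\varphi
=\dia{S_1}\,\exists Z_2\,\Psi_2(\varphi)
=\exists Z_2\,\dia{S_1}\Psi_2(\varphi)
=\exists Z_2\,\exists Z_1\,\Psi_1(\Psi_2(\varphi)).
\]

\noindent\emph{Choice.} Existential quantifiers distribute over unions, and
vacuous ones have no effect. Hence
\[
\dia{S_1+S_2}\varphi
=\exists Z_1\,\Psi_1(\varphi)\,\cup\,\exists Z_2\,\Psi_2(\varphi)
=\exists Z_1\,\exists Z_2\,\big(\Psi_1(\varphi)\lor\Psi_2(\varphi)\big).
\]
This completes the induction. \qed
\end{proof}

\section{Soundness and Completeness Theorems}\label{app:main}

\begin{proof}[of Theorem~\ref{th:main}]
Fix an edge $e=(\ell_0,\ell)$. Let $S=\lambda(e);\havoc$ and
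$\varphi=\alpha(\shp(\ell))\land\neg\cnt(\ell)$. By definition, $\VC(e)$ holds
iff $g(\ell_0)$ is disjoint from $\Psi_S(\varphi)$. As $g(\ell_0)$ contains no
parameters, this is equivalent to its being disjoint from
$\exists Z_S\,\Psi_S(\varphi)$, which is $\dia{S}\varphi$ by
Lemma~\ref{lem:back}. So $\VC(e)$ holds iff, for all $\mm_0\models g(\ell_0)$
and all $\mm$ with $\dia{\lambda(e),\mm_0}\leadsto\mm$,
\begin{equation}\label{eq:edge}
\mm\models\alpha(\shp(\ell))\quad\text{implies}\quad\mm\models\cnt(\ell).
\end{equation}
Since $\shp$ is inductive, every such $\mm$ satisfies $\beta(\shp(\ell))$ and
hence $\alpha(\shp(\ell))$. Therefore \eqref{eq:edge} is equivalent to
$\mm\models g(\ell)$, and $\VC(e)$ holds iff $g$ satisfies clause~(ii) of
Definition~\ref{def:ind} at $e$. Clause~(i) is true by hypothesis. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:reach}]
By Theorem~\ref{th:main}, $g$ is inductive. By induction on the length of a
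path, every member of $\mathit{Reach}(\ell)$ satisfies $g(\ell)$, and hence
$\cnt(\ell)$. \qed
\end{proof}

\section{Comparison with the Printed Definitions}\label{app:printed}

\subsubsection{Conventions.}
We settled the following points in \cite{CKSVZ}.
\begin{itemize}
\item We exempt $\Addr$, and the ghost copies named in (M3), from avoiding the
  pool. Without the exemption for $\Addr$ there would be no memory structures.
\item We supply the missing semantic rule for $x.f:=t$ and the missing
  propagation clause for $\assume$. A disposed cell goes to $\PT$, which is
  the only possibility under (M1) and (M3).
\item We take $\rem$ to consist of the relations that $\leadsto$ leaves
  arbitrary. The printed description would also include symbols such as
  $\Alloc$.
\item We do not subject parameters to (M3). The original soundness proof also
  evaluates $\VC(e)$ with a parameter denoting the pool cell about to be
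  allocated. The guard of $\havoc$ makes explicit the restriction which is
  then needed on the $\Rext$.
\end{itemize}

\subsubsection{Corrections.}
Three printed clauses each make the theorem false. In the examples, $G$ has a
single edge $e=(\linit,\ell)$, both shapes are $\mathrm{emp}$, $\cnt(\linit)$
is true, and $\Init$ consists of the memory structures with empty $\Alloc$.
The hypotheses of Theorem~\ref{th:main} hold in all three. None of the
examples depends on whether parameters may refer to the pool.
\begin{enumerate}
\item \emph{Allocation.} The printed guard is $o\sqsubseteq\neg\Alloc$. Let
  $\lambda(e)$ be $x:=\new;\dispose(x)$ and let $\cnt(\ell)$ be
  $\neg(x\equiv z)$ for another variable $z$. This is inductive, as $z$ is not
  in the pool. But the printed condition is false when $\Alloc$ is empty and
  $o=z\in\PT$. We use the guard $o\sqsubseteq\Pool$. We also update $\Pool$
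  and $\PT$, since annotations may mention them.
\item \emph{Aborting.} The printed propagation tests whether a variable is
  $\nil$, whereas the semantics tests whether it is allocated. Let
  $\lambda(e)$ be $\dispose(x)$ and let $\cnt(\ell)$ be false. This is
  inductive, as every run from the empty heap aborts. But the printed
  condition is false when $\Alloc$ is empty and $x\in\PT$. We use $\ok(c)$.
\item \emph{Disposal.} The printed propagation clears the fields of a disposed
  cell, whereas the semantics keeps them. Let $\lambda(e)$ be
  $x:=\new;\,x.\nxt:=x;\,\dispose(x)$ and let $\cnt(\ell)$ be
  $x\sqsubseteq\exists\nxt.\nil$. The printed condition holds, but every run
  violates $\cnt(\ell)$. We follow the semantics. If clearing is intended, add
  $f\mapsto(f\setminus(x\times\top))\cup(x\times\nil)$ for all fields $f$ to
  the row for $\dispose$; the proof is unchanged.
\end{enumerate}

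\subsubsection{The Abort Flag.}
Apart from these points, our $\Theta$ is the original one up to equivalence.
The clauses for assignments, sequencing and conditionals and the renaming of
$R$ to $\Rext$ are the same. (We also allow $x.f:=z.f'$, which \cite{CKSVZ}
rewrites into other commands.) The remaining difference is that
\cite{CKSVZ} records aborts in a fresh variable $\abo$. The program starts
with $\abo:=\false$. Each command that may abort is wrapped in a conditional
which executes $\abo:=\true$ instead if the abort test succeeds. The formula
propagated is $\varphi\land A$, where $A$ is $\abo\equiv\false$.

Let $\overline\Psi_S$ be propagation along the wrapped commands, with the
corrections above. Then $\overline\Psi_S(\varphi\land A)$ is equivalent to
$\Psi_S(\varphi)\land A$ on all structures with $\true\ne\false$. Indeed, the
branch that sets the flag turns $A$ into $\true\equiv\false$ and drops out.
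The other branch keeps $A$ and contributes the negated abort test, which is
our $\ok$ (together with $\varepsilon_b$ for $\assume(b)$). The claim passes
through sequencing and conditionals because, by \eqref{eq:subst}, the
substitutions preserve equivalence on these structures. Finally, the initial
assignment makes $A$ true. So Theorem~\ref{th:main} also applies to the
corrected conditions written with the flag.

\section{Heap Parts and Pool Cells}\label{app:supp}

\begin{proof}[of Theorem~\ref{th:parts}]
The characterization \eqref{eq:edge} used no hypothesis on shapes. It is
therefore enough to prove the following for $\psi=\shp(\ell)$: if
$\mm\models\alpha(\psi)$, and $\beta(\psi)$ becomes true when the $P_i$ are
reinterpreted as sets $Q_i$, then $Q_i=P_i$ for $i=1,\dots,n$. Both families
partition $\Alloc$, so it suffices to show $Q_i\subseteq P_i$.

This is immediate if $\delta_i$ is a cell or $Q_i$ is empty. Otherwise
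$\delta_i=\ls(v,v')$ with $v\in Q_i$ and $v'\notin Q_i$, so $v\neq v'$. Then
$\alpha(\psi)$ gives $v\in P_i$, $v'\notin P_i$ and
\[ \nxt(P_i)\supseteq(P_i\setminus\{v\})\cup\{v'\}. \]
The right side has $|P_i|$ elements, $P_i$ is finite and $\nxt$ is a function,
so equality holds. Thus a $\nxt$-path can leave $P_i$ only by entering $v'$.
Following $F_1$-predecessors in the finite set $Q_i$ shows that each of its
cells is reached from $v$ by a $\nxt$-path inside $Q_i$. This path avoids $v'$
and therefore stays in $P_i$. \qed
\end{proof}

The last statement shows that allowing parameters to refer to the pool does
not change the satisfiability problem to be solved.

\begin{proposition}
From an edge $e$ one can compute a $CT^2$-formula $\chi_e$ such that $\VC(e)$
fails if and only if $\chi_e$ has a model which is a memory structure over the
vocabulary of $\chi_e$ and $\tau$, with \textup{(M3)} imposed on all new
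symbols.
\end{proposition}

\begin{proof}
Let $K$ be a fresh concept, and let $\rho$ replace $\Pool$ by $\Pool\sqcup K$
and $\PT$ by $\PT\sqcap\neg K$. The requirements on pool cells in (M2) and
(M3), for the symbols of $\tau$, form a finite conjunction $\nu$ of
inclusions. Put
\[ \chi_e=(\neg\VC(e)\land\tr(\nu))\rho\;\land\;\tr(K\sqsubseteq\PT), \]
where $\rho$ acts on atoms and the double negation is removed. Given a memory
structure satisfying $\chi_e$, move $K$ into the pool. By $\nu$ the result is
a state, and it falsifies $\VC(e)$.

Conversely, take a state falsifying $\VC(e)$, and let $K$ be the set of pool
cells that occur in values of the parameters of $\lambda(e);\havoc$. Apply
Lemma~\ref{lem:back} to $\lambda(e)$ and
$\Psi_{\havoc}(\alpha(\shp(\ell))\land\neg\cnt(\ell))$, where $\ell$ is the
target of $e$. It shows that the $\Rext$ avoid the pool of some successor
structure, so they are finite. The other parameters are finitely many
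constants. Hence $K$ is finite, and moving it from the pool to $\PT$ gives a
memory structure satisfying $\chi_e$. \qed
\end{proof}

\end{document}
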